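# The number of subbands and the gain of filtering for linear Gaussian relaying

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sung and Kim showed that amplify-and-forward on at most eight subbands attains the capacity of the flat-fading Gaussian relay channel under possibly noncausal linear time-invariant (LTI) relaying. They also observed numerically that little is gained over a single band. This paper examines how far both findings can be sharpened. For one relay, two subbands always suffice and are sometimes needed. For $N$ parallel relays with individual power constraints, we construct a network that needs $N+1$ subbands, while $N+2$ always suffice. We then find the largest possible rate of linear relaying as an exact function of the signal-to-noise ratio (SNR) of optimized instantaneous amplify-and-forward, both for one relay and for an unrestricted number of parallel relays. The largest gains are about $0.025$ and $0.129$ bit, and there is no gain above sharp thresholds of about $-2.37$ dB and $5.93$ dB, respectively. If the relays hear each other, time-varying linear relaying can beat LTI relaying by an unbounded amount, already with four relays.

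***Index Terms—*** Linear relaying, parallel relay network, frequency segmentation, bursty amplify-and-forward

## 1. Introduction

Since the capacity of the Gaussian relay channel is unknown [2], much work has gone into relays of restricted form. El Gamal, Mohseni and Zahedi [3] studied linear relays and solved the frequency-division case with five modes. Strictly causal linear relays were studied further in [4, 5], and instantaneous amplify-and-forward (IAF) in [6]. Kim, Sung and Lee [7] noticed that an ideal low-pass relay can beat IAF at low SNR. Sung and Kim [1] then bounded the number of subbands of an optimal LTI relay by eight, by counting roots of a polynomial. In their numerical examples the improvement over IAF is slight. They gave no lower bound on the number of subbands and no upper bound on the improvement.

For parallel relays, Schein [8] introduced bursty amplify-and-forward, and Jing and Jafarkhani [10] optimized the IAF gains. Niesen and Diggavi [9] showed that IAF is within $1.8$ bits of capacity in symmetric networks without a direct link. As they point out, there is no such constant for asymmetric networks, so a general comparison of linear schemes cannot go through the capacity.

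In this paper we prove the following for flat-fading channels with single-antenna nodes and relays that need not be causal.

- The eight subbands of [1] can be reduced to two and no further (Theorem 1).
- With $N$ parallel relays, $N+1$ subbands can be necessary, which is within one of the upper bound (Theorem 2). In particular, bursty amplify-and-forward can be suboptimal as soon as $N=2$.
- The largest linear rate compatible with a given IAF rate is determined exactly, for one relay and for arbitrarily many parallel relays (Theorem 3).
- With links between relays, linear relaying can beat LTI relaying at high SNR by a factor that grows linearly in $N$ (Theorem 4).

The count $N+1$ also occurs in a different problem, as an upper bound for approximately optimal half-duplex schedules [11]. A benefit from time variation is known for networks with two source–destination pairs [12], whereas our example has one pair.

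**Notations:** Vectors and matrices are in boldface, and inequalities between vectors are componentwise. Logarithms are natural, $\mathcal C(x)=\frac12\log(1+x)$, and $\iota=\sqrt{-1}$. Rates are per real channel use.

## 2. System Model and Background

A *parallel network* has a source, $N$ relays and a destination, with received signals
$$y_i=a_ix+w_i\quad(1\le i\le N),\qquad y_d=dx+\sum_{i=1}^Nx_i+w_d .$$
The noises are independent white Gaussian processes of unit variance. The power limits of $x,x_1,\dots,x_N$ form a positive vector $\mathbf P=(P_0,\dots,P_N)$, which absorbs the relay-to-destination gains. After sign changes we may assume $a_i>0$ and $d\ge0$. The channel of [1] has $N=1$, $d=1$ and $\mathbf P=(P,b^2\gamma P)/\sigma^2$.

A *linear scheme* of length $n$ uses $\mathbf x\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ and $\mathbf x_i=\mathbf H_i\mathbf y_i$ with arbitrary real $n\times n$ matrices $\mathbf H_i$, subject to
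$$\operatorname{tr}\boldsymbol\Sigma\le nP_0,\qquad \operatorname{tr}\mathbf H_i(a_i^2\boldsymbol\Sigma+\mathbf I)\mathbf H_i^T\le nP_i .$$
Let $C_{\rm lin}(\mathbf P)$ be the supremum of $\frac1nI(\mathbf x;\mathbf y_d)$ over all lengths and schemes.

A *mode* is a source power $p\ge0$ together with relay gains $\boldsymbol\lambda\in\mathbb C^N$. Its SNR and power vector $\mathbf q$ are
$$\mathsf{snr}=\frac{p\,|d+\sum_ia_i\lambda_i|^2}{1+\|\boldsymbol\lambda\|^2},\qquad q_0=p,\qquad q_i=|\lambda_i|^2(1+a_i^2p).\tag{1}$$
Replacing $\lambda_i$ by $|\lambda_i|$ preserves $\mathbf q$ and does not reduce the SNR, so we take $\lambda_i\ge0$. The mode $p=0$, $\boldsymbol\lambda=\mathbf 0$ is called *idle*. Let $s(\mathbf P)$ be the largest SNR of a mode with $\mathbf q\le\mathbf P$. The IAF rate is $R_{\rm IAF}=\mathcal C(s(\mathbf P))$.

We use the frequency-domain description of LTI relaying from [1, 7]. An *LTI scheme* assigns a mode to each frequency. Its rate and powers are the frequency averages of $\mathcal C(\mathsf{snr})$ and $\mathbf q$, and $C_{\rm LTI}$ is the supremum of the feasible rates. As in [1], ideal band-pass filters are admitted. An *$m$-subband scheme* uses $m$ modes on fractions $\tau_1,\dots,\tau_m$ of the band, with $\sum_j\tau_j=1$. An idle band counts as a subband.

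## 3. Linear Relaying and Frequency Segmentation

### 3.1 General linear relaying

We begin with a preliminary reduction to modes. Given a linear scheme, write $\boldsymbol\Sigma=\sum_kp_k\mathbf u_k\mathbf u_k^T$ with orthonormal $\mathbf u_k$, and put
$$\mathbf T=d\mathbf I+\sum_ia_i\mathbf H_i,\qquad \mathbf K=\mathbf I+\sum_i\mathbf H_i\mathbf H_i^T .$$
Hadamard's inequality gives
$$I(\mathbf x;\mathbf y_d)\le\sum_k\mathcal C\big(p_k\mathbf u_k^T\mathbf T^T\mathbf K^{-1}\mathbf T\mathbf u_k\big)=\sum_k\mathcal C\Big(p_k\frac{(\mathbf f_k^T\mathbf T\mathbf u_k)^2}{\mathbf f_k^T\mathbf K\mathbf f_k}\Big),$$
where $\mathbf f_k$ is a unit vector along $\mathbf K^{-1}\mathbf T\mathbf u_k$ (arbitrary if this vector is zero). Set $\lambda_{ik}=|\mathbf f_k^T\mathbf H_i\mathbf u_k|$. Then
$$|\mathbf f_k^T\mathbf T\mathbf u_k|\le d+\sum_ia_i\lambda_{ik},\qquad \mathbf f_k^T\mathbf K\mathbf f_k\ge1+\sum_i\lambda_{ik}^2,$$
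$$\sum_k\lambda_{ik}^2(1+a_i^2p_k)\le\sum_k\|\mathbf H_i\mathbf u_k\|^2(1+a_i^2p_k)\le nP_i .$$
Thus the $n$ modes $(p_k,(\lambda_{ik})_i)$, used on equal fractions, are feasible and give at least the original rate.

**Proposition 1.** *In a parallel network, $C_{\rm lin}=C_{\rm LTI}$, and this rate is attained with at most $N+2$ subbands.*

*Proof:* We have just seen that subband schemes dominate linear schemes. They also dominate LTI schemes, because the mean of $(\mathbf q,\mathcal C(\mathsf{snr}))$ lies in the convex hull of its values. Conversely, a subband scheme is an LTI scheme, and linear schemes with diagonal matrices approach its rate.

For fixed modes, choosing the fractions is a linear program with $N+2$ constraints, so $N+2$ nonzero fractions suffice. Take a maximizing sequence of such schemes along which the fractions converge. A mode whose fraction has a positive limit stays bounded, and so converges along a subsequence. A mode with $\tau_j\to0$ contributes at most $\tau_j\mathcal C((d^2+\sum_ia_i^2)P_0/\tau_j)\to0$. Hence the supremum is attained. ∎

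### 3.2 The number of subbands for one relay

Let $N=1$ and drop the relay index. By Proposition 1, $2C_{\rm lin}$ is concave and nondecreasing, so it has a supergradient $(\alpha,\beta)\ge\mathbf 0$ at $\mathbf P$. Every mode therefore satisfies
$$\mathcal L:=\log(1+\mathsf{snr})-\alpha p-\beta\lambda^2(1+a^2p)\le2C_{\rm lin}(\mathbf P)-\alpha P_0-\beta P_1 .$$
Averaging shows that every mode of an optimal scheme attains equality. Instead of counting stationary points as in [1, 3], we count the global maximizers of $\mathcal L$.

Some maximizer has positive SNR. This forces $\alpha>0$, since otherwise $(4p,\lambda/2)$ would be strictly better. If $\beta=0$, this maximizer must have $d>0$ and $\lambda=a/d$, and strict concavity in $p$ makes it the only maximizer.

Suppose $\beta>0$. Put $\eta=\lambda^2$ and
$$v(\eta)=\log\frac{(d+a\sqrt\eta)^2}{(1+\eta)(\alpha+\beta a^2\eta)} .$$
For fixed $\eta$ the best $p$ is unique. It is positive exactly when $v>0$, and then
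$$\max_p\mathcal L=v-1+e^{-v}-\beta\eta .\tag{2}$$
A maximizer with $p=0$ is idle. A maximizer with $p>0$ has $\eta>0$. This is clear if $d=0$, and otherwise it follows from $v'(0+)=\infty$. Stationarity in (2) then gives $v'(\eta)>0$.

**Lemma 1.** *The set $\{\eta>0:v'(\eta)>0\}$ is an interval, and on it the inverse function satisfies $\eta'''(v)\ge0$.*

*Proof:* Let
$$A=\frac{a\lambda}{d+a\lambda},\qquad B=\frac{\eta}{1+\eta},\qquad D=\frac{\beta a^2\eta}{\alpha+\beta a^2\eta},$$
and put $r=A(1-A)/2$ and $M_1=A^2-B^2-D^2$. We have $\eta A'=r$, $\eta B'=B(1-B)$ and $\eta D'=D(1-D)$. Hence
$$W:=\eta v'=A-B-D,\qquad M:=-\eta^2v''=r+M_1,$$
$$U:=\eta^3v'''=\tfrac32r(1+2A)+2(A^3-B^3-D^3).$$
Suppose $W>0$, so that $B+D<A\le1$. Then $M_1\ge AW$ and $r\ge(1-A)W/2$, which give $M\ge W/2>0$. Thus $v''<0$ wherever $v'>0$, and the first claim follows.

The polynomial $J(u)=3u^2-2u^3$ increases on $[0,1]$ and satisfies $J(u)+J(1-u)=1$. Therefore $J(B/A)+J(D/A)\le1$, which rearranges to $2(A^3-B^3-D^3)\le3AM_1$. It follows that $U\le\frac32r+3AM$, and so
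$$WU\le3r\cdot\tfrac W2+3(AW)M\le3rM+3M_1M=3M^2 .$$
Since $\eta'''(v)=(3v''^2-v'v''')/v'^5$, this is the second claim. ∎

**Theorem 1.** *For one relay,*
$$C_{\rm lin}(\mathbf P)=C_{\rm LTI}(\mathbf P)=\max_{0<\tau\le1}\tau\,\mathcal C\big(s(\mathbf P/\tau)\big).$$
*Thus two subbands, one of them idle, suffice. For $d=1$ and any $a$ and $\mathbf P$, one subband is not enough at powers $\kappa\mathbf P$ when $\kappa>0$ is small.*

*Proof:* Only $\beta>0$ remains. By Lemma 1, the derivative of (2) with respect to $v$, namely $1-e^{-v}-\beta\eta'(v)$, is strictly concave. Two maximizers with $p>0$ would give it three zeros by Rolle's theorem, which is impossible. Hence an optimal scheme has exactly one non-idle mode.

For $d=1$, (1) gives
$$\mathcal C(s(\kappa\mathbf P))/\kappa=\tfrac12P_0\big(1+2a\sqrt{\kappa P_1}+O(\kappa)\big).$$
This tends to $P_0/2$ as $\kappa\to0$, but it exceeds $P_0/2$ at some $\kappa_0>0$. So $\tau=\kappa/\kappa_0$ beats $\tau=1$ for small $\kappa$. ∎

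**Remark 1.** (i) The ideal low-pass relay of [7] is therefore optimal when its bandwidth and gain are optimized.

(ii) The five modes of the frequency-division formula in [3] also reduce to two. There $\mathsf{snr}=p(1+(1+a^2)\eta)/(1+\eta)$, and the existence of a maximizer with $p>0$ forces $\alpha,\beta>0$. The formulas for $W,M,U$ hold with $A=(1+a^2)\eta/(1+(1+a^2)\eta)$ and $r=0$. When $W>0$ we get $M\ge AW>0$ and $WU\le3AWM\le3M^2$. Hence at most one maximizer has $\eta>0$, and at most one has $\eta=0$.

### 3.3 The number of subbands for $N$ relays

We now construct a network whose Lagrangian has exactly $N+1$ maximizers. It is built from a rational function that touches $\sqrt z$ from below at $N$ points. The function is a one-sided variant of Newman's approximant [14].

**Lemma 2.** *There exist $c>0$, $e_1>0$, distinct $e_2,\dots,e_N>0$, and $\boldsymbol\nu^\circ\in\mathbb R^N$ with $\nu_2^\circ,\dots,\nu_N^\circ>0$, such that*
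$$R_{\boldsymbol\nu}(z)=\nu_1-\frac{e_1}z+\sum_{i=2}^N\frac{\nu_iz}{z+e_i}$$
*satisfies*
$$y-R_{\boldsymbol\nu^\circ}(y^2)=\frac{(y+c)\prod_{j=1}^N(y-j)^2}{y^2\prod_{i=2}^N(y^2+e_i)} .\tag{3}$$

*Proof:* Let $1/c=\sum_{j=1}^N2/j$ and $h(y)=(c-y)\prod_{j=1}^N(y+j)^2$. Then $h'(0)=0$. The continuous argument $\theta(\omega)$ of $h(\iota\omega)$, with $\theta(0)=0$, satisfies
$$\theta'(\omega)=\sum_{j=1}^N\frac2j\Big(\frac1{1+\omega^2/j^2}-\frac1{1+\omega^2/c^2}\Big)>0\qquad(\omega>0),$$
because $c<1$. Also $\theta(\infty)=(N-\frac12)\pi$. For $2\le i\le N$, define $e_i$ by $\theta(\sqrt{e_i})=(i-1)\pi$. Comparing zeros and leading coefficients gives
$$h(y)-h(-y)=-2y^3\prod_{i=2}^N(y^2+e_i).$$
Define the rational function $R$ by
$$R(y^2)=y\,\frac{h(y)+h(-y)}{h(y)-h(-y)} .$$
It satisfies (3), is bounded at infinity, and has at most simple poles at $0,-e_2,\dots,-e_N$. Since $R(-\omega^2)=\omega\cot\theta(\omega)$, it tends to $+\infty$ as $z$ approaches any of these points from the left. All residues are therefore negative, and partial fractions give the stated form. ∎

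Take $d=0$ and prices $\beta_i>0$, and let $\mathcal L=\log(1+\mathsf{snr})-p-\sum_{i\ge1}\beta_iq_i$. We use the familiar weighted mean-square-error form of the rate (cf. [13]):
$$\log(1+\mathsf{snr})=\max_{\zeta>0,\ \xi\ge0}\Big\{2\log\zeta+1-\Big(\zeta-\sqrt{\xi p}\sum_ia_i\lambda_i\Big)^2-\xi(1+\|\boldsymbol\lambda\|^2)\Big\}.$$
Indeed, maximizing over $\xi$ leaves $2\log\zeta+1-\zeta^2/(1+\mathsf{snr})$. Insert this form in $\mathcal L$, and maximize first over $\boldsymbol\lambda$, which is a least-squares problem, and then over $\zeta$. The result is
$$F(\xi,p)=\log(1+f)-\xi-p,$$
where
$$f=\sum_if_i,\qquad f_i=\frac{a_i^2\xi p}{\Delta_i},\qquad \Delta_i=\xi+\beta_i(1+a_i^2p).$$
Hence $\mathcal L$ and $F$ have the same supremum. The maximizers of $\mathcal L$ are exactly the modes obtained from maximizers $(\xi,p)$ of $F$ through
$$\lambda_i=\frac{a_i\sqrt{\xi p}}{\Delta_i\sqrt{1+f}},\qquad\text{for which}\qquad \beta_iq_i=\frac{f_i}{1+f}\Big(1-\frac\xi{\Delta_i}\Big).\tag{4}$$

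For small $\delta>0$ and $\boldsymbol\nu$ near $\boldsymbol\nu^\circ$, choose
$$a_1^2=\frac2{\delta^3e_1},\quad\beta_1=\frac1{1+\delta\nu_1},\qquad a_i^2=\frac2{\delta^2e_i},\quad\beta_i=\frac1{\delta\nu_i}\quad(i\ge2).$$
With $\xi=\delta X$ and $p=\delta^2z/2$, we get
$$f_1=\frac{\delta X(1+\delta\nu_1)z}{z+\delta e_1(1+\delta X(1+\delta\nu_1))},\qquad f_i=\frac{\delta^2X\nu_iz}{z+e_i(1+\delta^2X\nu_i)}\quad(i\ge2).\tag{5}$$
Thus $f=\delta X+\delta^2XR_{\boldsymbol\nu}(z)+O(\delta^3)$. For $z>0$, the function $\Phi=F/\delta^2$ extends analytically to $\delta=0$, where
$$\Phi=-X\big(\sqrt z-R_{\boldsymbol\nu}(z)\big)-\tfrac12(X-\sqrt z)^2 .\tag{6}$$

**Theorem 2.** *For every $N\ge1$ there is a parallel network with $N$ relays in which every optimal subband scheme has at least $N+1$ subbands. Hence the number needed in the worst case is $N+1$ or $N+2$.*

*Proof:* *(Localization)* Suppose $F(\xi,p)\ge0$ and $(\xi,p)\ne(0,0)$. Then $f\ge e^{\xi+p}-1\ge\xi+p+\xi^2/2$, and in particular $\xi,p>0$. Put $\bar\nu=\sum_i\nu_i$. This is positive near $\boldsymbol\nu^\circ$, since $R_{\boldsymbol\nu^\circ}(\infty)>R_{\boldsymbol\nu^\circ}(1)=1$. Dropping $X$ from the denominators in (5) gives
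$$X\Big(\bar\nu-\frac{(1+\delta\nu_1)e_1}{z+\delta e_1}\Big)\ge\frac{z+X^2}2 .$$
Hence $X\le2\bar\nu$, $z\le\bar\nu^2$ and $z+\delta e_1\ge(1+\delta\nu_1)e_1/\bar\nu$. So $(X,z)$ lies in a fixed compact subset of $\{X\ge0,\ z>0\}$ whenever $(\boldsymbol\nu,\delta)$ is near $(\boldsymbol\nu^\circ,0)$.

*(Equalizing the maxima)* By (3) and (6), at $(\boldsymbol\nu^\circ,0)$ we have $\Phi\le0$, with equality only at $(X,z)=(j,j^2)$ for $1\le j\le N$. The Hessian is negative definite there, because the zeros $y=j$ in (3) are exactly double. For nearby parameters, $\Phi$ is therefore strictly concave on a fixed small neighborhood of each point, has an interior maximum $m_j(\boldsymbol\nu,\delta)$ there, and is negative on the rest of the compact set. The functions $m_j$ are smooth, and at $(\boldsymbol\nu^\circ,0)$,
$$\frac{\partial m_j}{\partial\nu_i}=j\,r_i(j^2),\qquad r_1=1,\qquad r_i(z)=\frac z{z+e_i}\quad(i\ge2).\tag{7}$$
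This matrix is nonsingular, since a nontrivial combination of the $r_i$ is a nonzero rational function whose numerator has degree at most $N-1$. By the implicit function theorem there is $\boldsymbol\nu(\delta)\to\boldsymbol\nu^\circ$ with $m_1=\dots=m_N=0$. With this choice $\max\mathcal L=0$, and the maximizers are the idle mode and exactly $N$ others. Call the power vectors of the latter $\mathbf q^{(1)},\dots,\mathbf q^{(N)}$.

*(All modes are needed)* By (4) and (5), as $\delta\to0$,
$$\frac{\beta_1q_1^{(j)}}{\delta}\to j,\qquad\frac{\beta_iq_i^{(j)}}{\delta^2\nu_i}\to j\,r_i(j^2)\quad(i\ge2).$$
The limit is again the matrix (7), so the $\mathbf q^{(j)}$ are linearly independent for small $\delta$. Fix such a $\delta$ and set $\mathbf P=\frac1{N+1}\sum_j\mathbf q^{(j)}$.

Since $\mathcal L\le0$, every feasible scheme has rate at most $\frac12(P_0+\sum_i\beta_iP_i)$. The $N+1$ maximizers on equal fractions attain this rate. Any optimal scheme must therefore use only maximizers and meet every power constraint with equality. By linear independence, each non-idle maximizer has fraction $1/(N+1)$, which leaves the same fraction for the idle mode. The upper bound $N+2$ is Proposition 1. ∎

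### 3.4 The gain over instantaneous amplify-and-forward

Although many subbands may be needed, they gain little. The reason is that $\sqrt{s(\mathbf P)}$ is concave.

**Lemma 3.** *In a parallel network, every feasible subband scheme satisfies $\sum_j\tau_j\sqrt{\mathsf{snr}_j}\le\sqrt{s(\mathbf P)}$.*

*Proof:* Let $\mathbb E$ denote the average with weights $\tau_j$. We may assume $\bar p=\mathbb Ep>0$. Describe the gains of a mode by the unit vector $(\mu_0,\dots,\mu_N)=(1,\boldsymbol\lambda)/\sqrt{1+\|\boldsymbol\lambda\|^2}$. Then $\mu_i=\mu_0\lambda_i$ and
$$\sqrt{\mathsf{snr}}=\sqrt p\,\Big(d\mu_0+\sum_{i\ge1}a_i\mu_i\Big).\tag{8}$$
For $i\ge1$ put $\bar\mu_i=\mathbb E[\sqrt p\,\mu_i]/\sqrt{\bar p}$. The Cauchy–Schwarz inequality gives both $\bar\mu_i^2\le\mathbb E\mu_i^2$ and $\bar\mu_i^2\le\mathbb E[p\mu_i^2]/\bar p$. Summing over $i$, we may define $\bar\mu_0>0$ by
$$\bar\mu_0^2=1-\sum_{i\ge1}\bar\mu_i^2\ \ge\ \max\big\{\mathbb E\mu_0^2,\ \mathbb E[p\mu_0^2]/\bar p\big\}.\tag{9}$$
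Consider the mode with power $\bar p$ and gains $\bar\lambda_i=\bar\mu_i/\bar\mu_0$. By (9), $\sqrt{\bar p}\,\bar\mu_0\ge\mathbb E[\sqrt p\,\mu_0]$. So by (8), the square root of its SNR is at least $\mathbb E\sqrt{\mathsf{snr}}$.

For feasibility, apply Cauchy–Schwarz to $\bar p\bar\mu_i^2=(\mathbb E[\sqrt p\,\mu_0\lambda_i])^2$ in two ways:
$$\bar p\bar\mu_i^2\le\mathbb E[p\mu_0^2]\,\mathbb E\lambda_i^2,\qquad \bar p\bar\mu_i^2\le\mathbb E\mu_0^2\,\mathbb E[p\lambda_i^2].$$
By (9), these give $\bar\lambda_i^2\le\mathbb E\lambda_i^2$ and $\bar p\bar\lambda_i^2\le\mathbb E[p\lambda_i^2]$. Hence $\bar\lambda_i^2(1+a_i^2\bar p)\le\mathbb Eq_i\le P_i$. ∎

For one relay a finer comparison holds along rays. Let $g(t)=t^2/(1+2t)$, and let $\chi(s)=s+\sqrt{s^2+s}$ be its inverse.

**Lemma 4.** *Let $N=1$. If a mode has $p,\lambda>0$ and $d\lambda\le a$, then $\chi(s(\tau\mathbf q))\ge\tau\chi(\mathsf{snr})$ for $0<\tau\le1$.*

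*Proof:* For $0<\kappa\le1$, consider the mode with power vector exactly $\kappa\mathbf q$. With $\rho=a^2\kappa p$, its gain satisfies $\lambda_\kappa^2=\kappa q_1/(1+\rho)\le\lambda^2$. Let $\sigma$ be its SNR, and evaluate $A$ and $B$ of Lemma 1 at $\lambda_\kappa$. Then $u=B/A\le1$, because $d\lambda_\kappa\le a$. Direct calculation gives
$$\sigma=\frac{\rho B}{A^2}\ge\rho u,\qquad \varepsilon:=\kappa\frac{d\sigma}{d\kappa}-\sigma=\sigma\,\frac{A-B}{1+\rho}=u\cdot\frac{\rho(1-u)}{1+\rho}.$$
The arithmetic–geometric mean inequality, applied to the last two factors, yields $1-2\sqrt\varepsilon\ge(1-u)/(1+\rho)$. Hence $\sigma(1-2\sqrt\varepsilon)\ge\varepsilon$. With $t=\chi(\sigma)$, this says
$$\sqrt\varepsilon\le\sqrt{\sigma^2+\sigma}-\sigma=\frac t{1+2t}.$$
Therefore $\kappa\,d\sigma/d\kappa\le g(t)+t^2/(1+2t)^2=tg'(t)$, that is, $\kappa\,dt/d\kappa\le t$. So $t/\kappa$ is nonincreasing, which proves the claim. ∎

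The function $y\mapsto\mathcal C(y^2)$ has derivative $y/(1+y^2)$, and $t\mapsto\mathcal C(g(t))$ has derivative $t/((1+t)(1+2t))$. Each function is first convex and then concave. Its least concave majorant follows the tangent through the origin and then the function itself.

Let $s_*$ maximize $\mathcal C(s)/\sqrt s$, and let $s_1$ maximize $\mathcal C(s)/\chi(s)$. In terms of SNR, the two majorants are
$$\Psi(s)=\begin{cases}\mathcal C(s_*)\sqrt{s/s_*},&s\le s_*,\\ \mathcal C(s),&s\ge s_*,\end{cases}\qquad \Psi_1(s)=\begin{cases}\mathcal C(s_1)\,\chi(s)/\chi(s_1),&s\le s_1,\\ \mathcal C(s),&s\ge s_1.\end{cases}$$

**Theorem 3.** *Fix $s>0$ and consider parallel networks with $s(\mathbf P)=s$.*

*(i) The supremum of $C_{\rm lin}$ over all such networks, with $N$ unrestricted, is $\Psi(s)$.*

*(ii) The maximum of $C_{\rm lin}$ over all such networks with $N=1$ is $\Psi_1(s)$.*

*Proof:* *(Converse)* The function $y\mapsto\Psi(y^2)$ is concave and increasing. For an optimal subband scheme, Lemma 3 gives
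$$C_{\rm lin}\le\sum_j\tau_j\Psi(\mathsf{snr}_j)\le\Psi\Big(\Big(\sum_j\tau_j\sqrt{\mathsf{snr}_j}\Big)^2\Big)\le\Psi(s).$$
For $N=1$, an optimal scheme has one non-idle mode, used on a fraction $\tau$. By Section 3.2, this mode has $\lambda>0$ and either $\lambda=a/d$ or $A>B$. In both cases $d\lambda\le a$. Since $\tau\mathbf q\le\mathbf P$, Lemma 4 gives
$$C_{\rm lin}\le\max_{0<\tau\le1}\tau\,\mathcal C\big(g(\chi(s)/\tau)\big)=\Psi_1(s).\tag{10}$$

*(Achievability)* Take $d=0$, $a_i^2=t$, $P_0=1$ and $P_i=t/N$. A mode with $\mathbf q\le\kappa\mathbf P$ has $p\le\kappa$ and $\|\boldsymbol\lambda\|^2\le\kappa t/(1+tp)$. Thus
$$\mathsf{snr}\le\frac{Ntp\,\|\boldsymbol\lambda\|^2}{1+\|\boldsymbol\lambda\|^2}\le\frac{N\kappa t^2p}{1+tp+\kappa t}\le Ng(\kappa t),$$
with equality at full power. Hence $s(\kappa\mathbf P)=Ng(\kappa t)$. Choose $t=\chi(s/N)$.

For $N=1$ this gives equality in (10). As $N\to\infty$ we have $t\to0$, so $s(\kappa\mathbf P)\to\kappa^2s$. If $s<s_*$, using only a fraction $\sqrt{s/s_*}$ of the band gives a rate that tends to $\Psi(s)$. If $s\ge s_*$, IAF attains $\Psi(s)$. ∎

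**Corollary 1.** *In every parallel network with $s(\mathbf P)\ge s_*$, IAF is optimal among all linear schemes. For one relay, $s(\mathbf P)\ge s_1$ suffices. Neither threshold can be lowered.*

*Proof:* For $s>0$, we have $\Psi(s)=\mathcal C(s)$ exactly when $s\ge s_*$, and $\Psi_1(s)=\mathcal C(s)$ exactly when $s\ge s_1$. ∎

**Remark 2.** (i) The bound $\Psi_1$ remains sharp under the normalization $d=1$ of [1]. Take $a^2=t/P_0$ and $P_1=t$, and let $P_0\to0$. Then $s(\kappa\mathbf P)\to g(\kappa t)$ for every $\kappa$.

(ii) The upper bounds also hold for causal and strictly causal linear relays. We make no claim of sharpness for strictly causal relays.

### 3.5 Relays that hear each other

The definitions of $C_{\rm lin}$ and $C_{\rm LTI}$ extend to any acyclic network: each relay applies a matrix to its received block, or a complex gain at each frequency. The following example shows that flat fading alone does not make frequency segmentation optimal among linear schemes.

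Fix $K\ge2$ and $S\ge1$, and put $G=2S^{K/2}$ and $\Gamma=(2^K+1)G^2$. The nodes, in order, are $V_0,U_1,V_1,\dots,U_{K-1},V_{K-1},U_K$. The source is $V_0$ and the destination is $U_K$, so there are $N=2K-2$ relays. Every power limit is $1$. With $z_k=x_{U_1}+\dots+x_{U_k}$, the received signals are
$$y_{U_k}=\sqrt S\,x_{V_{k-1}}+w_{U_k},\qquad y_{V_k}=Gx_{V_0}+\Gamma z_k+w_{V_k}\qquad(1\le k<K),$$
$$y_{U_K}=\sqrt S\,x_{V_{K-1}}+Gz_{K-1}+w_{U_K}.$$

**Theorem 4.** *In this network,*
$$C_{\rm LTI}\le\mathcal C(9KS),\qquad C_{\rm lin}\ge\tfrac12\,\mathcal C(2S^K/3).$$
*Hence $\liminf_{S\to\infty}C_{\rm lin}/C_{\rm LTI}\ge(N+2)/4$, and $C_{\rm lin}-C_{\rm LTI}$ is unbounded for $N=4$.*

*Proof:* *(Converse for LTI relaying)* Fix a frequency, and let $p_k$ be the power of $V_k$ there. Write $x_{V_0}=\sqrt{p_0}\,x$ with $x$ of unit variance. Put $\varepsilon=G\sqrt{p_0}/\Gamma$, $z_0=0$ and $z_K=y_{U_K}/G$. For $0\le k<K$ and suitable complex gains,
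$$z_{k+1}=z_k+\lambda_{k+1}\big(\sqrt S\,x_{V_k}+w_{U_{k+1}}\big),\qquad x_{V_k}=\kappa_k\big(z_k+\varepsilon x+w_{V_k}/\Gamma\big),$$
where $\lambda_K=1/G$ and $w_{V_0}=0$.

Write $z_k+\varepsilon x$ as $h_kx$ plus noise of variance $n_k$, and let $\mu_k=\sqrt S\lambda_{k+1}\kappa_k$. The noises $w_{V_k}$ and $w_{U_{k+1}}$ are independent of $(x,z_k)$, so
$$h_{k+1}=(1+\mu_k)h_k,\qquad n_{k+1}\ge|1+\mu_k|^2n_k+|\lambda_{k+1}|^2,\qquad p_k\ge|\kappa_kh_k|^2 .\tag{11}$$
Also $h_0=\varepsilon$, $n_K\ge G^{-2}$ and $\sqrt{\mathsf{snr}}=|h_K-\varepsilon|/\sqrt{n_K}$.

If $|1+\mu_k|\le2$ for all $k$, then $\sqrt{\mathsf{snr}}\le(2^K+1)G\varepsilon=\sqrt{p_0}$. Otherwise some $k$ has $|1+\mu_k|\le2|\mu_k|$, and (11) gives $|h_{k+1}|^2\le4Sp_kn_{k+1}$. By (11) again, $|h_j|^2\le4Sp_kn_j$ for all $j>k$. Thus $\sqrt{\mathsf{snr}}\le2\sqrt{Sp_k}+\sqrt{p_0}$.

In both cases $\mathsf{snr}\le9S\sum_{k<K}p_k$. Averaging over frequency and applying Jensen's inequality proves the first bound.

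*(Achievability)* We use two time slots and the error refinement of Schalkwijk and Kailath [15]. In slot 1 only the source transmits, sending $x\sim\mathcal N(0,1)$. In slot 2 only the relays transmit. Let $E_k=x-2z_k[2]$. For $1\le k<K$, relay $V_k$ forms
$$y_{V_k}[1]/G-2y_{V_k}[2]/\Gamma=E_k+\zeta_k,$$
where $\zeta_k$ is independent of $(x,E_k)$ and has variance $G^{-2}+4\Gamma^{-2}\le S^{-K}/2$. It sends $S^{k/2}(E_k+\zeta_k)$. Relay $U_k$ sends $\frac12S^{-k/2}$ times its received symbol, taken from slot 1 if $k=1$ and from slot 2 otherwise. With $E_0=x$ and $\zeta_0=0$, this gives
$$2x_{U_k}=E_{k-1}+\zeta_{k-1}+S^{-k/2}w_{U_k},\qquad E_k=-\zeta_{k-1}-S^{-k/2}w_{U_k}.$$
Hence $E_k+\zeta_k$ has variance at most $2S^{-k}$, and every node uses energy at most $2$ over the two slots. In slot 2 the destination receives $S^{K/2}(x+\zeta_{K-1})+w_{U_K}$, whose SNR is at least $2S^K/3$. ∎

## 4. Numerical Results

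The threshold $s_*$ solves $\log(1+s)=2s/(1+s)$, which gives $s_*\approx3.922$, or $5.93$ dB. Likewise $s_1=g(t_1)$, where $t_1\approx1.535$ solves
$$\log\frac{(1+t)^2}{1+2t}=\frac{2t^2}{(1+t)(1+2t)} .$$
This gives $s_1\approx0.579$, or $-2.37$ dB. The table lists the rates of Theorem 3 in bits.

| IAF SNR $s$ | 0.01 | 0.1 | 0.25 | 1 | 2 | 4 |
|---|---|---|---|---|---|---|
| IAF rate $\mathcal C(s)$ | 0.007 | 0.069 | 0.161 | 0.500 | 0.792 | 1.161 |
| One relay, $\Psi_1(s)$ | 0.024 | 0.093 | 0.174 | 0.500 | 0.792 | 1.161 |
| Unrestricted $N$, $\Psi(s)$ | 0.058 | 0.184 | 0.290 | 0.580 | 0.821 | 1.161 |

The derivatives $y/(1+y^2)$ and $t/((1+t)(1+2t))$ are invariant under $y\mapsto1/y$ and $t\mapsto1/(2t)$, respectively. The largest gains therefore occur at $s=1/s_*$ and at $s=g(1/(2t_1))$. Over parallel networks, they are
$$\sup\,(C_{\rm lin}-R_{\rm IAF})\approx0.129\text{ bit},\qquad\max_{N=1}\,(C_{\rm lin}-R_{\rm IAF})\approx0.025\text{ bit}.$$

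This accounts for the small gains seen in [1]. In the example there with $a=2$ and $b=\gamma=1$, IAF is noticeably below the cut-set bound. Yet its SNR exceeds $s_1$ once $P/\sigma^2\ge0.23$, so from that point on no linear scheme improves on it.

## 5. Conclusion

For the flat-fading Gaussian relay channel, the number of subbands needed for optimal LTI relaying is exactly two in the worst case. For $N$ parallel relays it is $N+1$ or $N+2$. The largest gain of linear relaying over IAF has been found at every IAF rate, for one relay and for an unrestricted number of parallel relays. With links between relays, even the gain over LTI relaying is unbounded. For fixed $N\ge2$, we have not decided between $N+1$ and $N+2$, and we have not found the exact largest gain.

## References

[1] Y. Sung and C. Kim, "The capacity for the linear time-invariant Gaussian relay channel," arXiv:1109.5426, 2011.

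[2] T. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, pp. 572–584, 1979.

[3] A. El Gamal, M. Mohseni and S. Zahedi, "Bounds on capacity and minimum energy-per-bit for AWGN relay channels," *IEEE Trans. Inf. Theory*, vol. 52, pp. 1545–1561, 2006.

[4] R. H. Gohary and H. Yanikomeroglu, "Joint optimization of the transmit covariance and relay precoder in general Gaussian amplify-and-forward relay channels," *IEEE Trans. Inf. Theory*, vol. 59, pp. 5331–5351, 2013.

[5] O. Kosut, M. Effros and M. Langberg, "Nobody expects a differential equation: Minimum energy-per-bit for the Gaussian relay channel with rank-1 linear relaying," arXiv:2401.15495, 2024.

[6] A. El Gamal, N. Hassanpour and J. Mammen, "Relay networks with delays," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[7] C. Kim, Y. Sung and Y. H. Lee, "A joint time-invariant filtering approach to the linear Gaussian relay problem," *IEEE Trans. Signal Process.*, vol. 60, pp. 4360–4375, 2012.

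[8] B. Schein, *Distributed Coordination in Network Information Theory*, Ph.D. thesis, MIT, 2001.

[9] U. Niesen and S. N. Diggavi, "The approximate capacity of the Gaussian N-relay diamond network," arXiv:1008.3813, 2010.

[10] Y. Jing and H. Jafarkhani, "Network beamforming using relays with perfect channel information," arXiv:0804.1117, 2008.

[11] M. Cardone, D. Tuninetti and R. Knopp, "On the optimality of simple schedules for networks with multiple half-duplex relays," arXiv:1412.1993, 2014.

[12] I. Issa, S. L. Fong and A. S. Avestimehr, "Two-hop interference channels: Impact of linear schemes," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[13] S. S. Christensen, R. Agarwal, E. de Carvalho and J. M. Cioffi, "Weighted sum-rate maximization using weighted MMSE for MIMO-BC beamforming design," *IEEE Trans. Wireless Commun.*, vol. 7, 2008.

[14] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, pp. 11–14, 1964.

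[15] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I," *IEEE Trans. Inf. Theory*, vol. 12, pp. 172–182, 1966.
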